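# A short convergence proof for a monotone projection algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Sun proved the strong convergence of a monotone projection algorithm for a family of generalized mixed equilibrium problems and finitely many closed, asymptotically regular, generalized asymptotically quasi-$\phi$-nonexpansive mappings, when the common solution set is nonempty and bounded. A short, self-contained proof of their theorem is given. It rests on one averaged three-point identity and needs no uniform convexity inequality. It applies in every reflexive Banach space which, together with its dual, is strictly convex and has the Kadec-Klee property.

**MSC:** 47H09; 47J25; 90C33

**Keywords:** shrinking projection method; three-point identity; Kadec-Klee property; equilibrium problem; fixed point

## 1 Introduction and preliminaries

Throughout, $E$ is a real Banach space, $E^*$ is its dual, and $C\subset E$ is nonempty, closed and convex. Strong and weak convergence are written $\to$ and $\rightharpoonup$. A Banach space has the Kadec-Klee property if $v_n\rightharpoonup v$ and $\|v_n\|\to\|v\|$ together imply $v_n\to v$. Our standing assumption is:

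(H) $E$ is reflexive, and both $E$ and $E^*$ are strictly convex and have the Kadec-Klee property.

Under (H), each $x\in E$ determines a unique $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The duality mapping $J:E\to E^*$ is bijective, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$; see [1]. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Directly from this formula,
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2, \tag{1.1}$$
$$\phi(z,w)=\phi(z,u)+\phi(u,w)+2\langle z-u,Ju-Jw\rangle . \tag{1.2}$$
Equation (1.2) is the three-point identity [2]. For a nonempty closed convex set $D\subset E$, Alber's generalized projection $\Pi_Dx$ [3] is the minimizer of $\phi(\cdot,x)$ on $D$. Its existence and uniqueness are part of Lemma 1.3 below.

We impose the usual conditions on a bifunction $F:C\times C\to\mathbb R$. For all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

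(A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and weakly lower semicontinuous.

Given such an $F$, a continuous monotone mapping $A:C\to E^*$, and a convex lower semicontinuous function $\varphi:C\to\mathbb R$, set
$$f(x,y)=F(x,y)+\langle y-x,Ax\rangle+\varphi(y)-\varphi(x). \tag{1.3}$$
The generalized mixed equilibrium problem asks for a point of
$$GMEP(F,A,\varphi)=\{p\in C: f(p,y)\ge0,\ \forall y\in C\}.$$
Each of the bifunctions $\langle y-x,Ax\rangle$ and $\varphi(y)-\varphi(x)$ satisfies (A1)-(A4), and these conditions are preserved by sums. Hence $f$ satisfies them too.

A mapping $T:C\to C$, with fixed point set $F(T)$, is called

- *closed* if $v_n\to v$ and $Tv_n\to w$ imply $Tv=w$;
- *asymptotically regular on $C$* if $\sup_{x\in K}\|T^{n+1}x-T^nx\|\to0$ for each nonempty bounded $K\subset C$;
- *generalized asymptotically quasi-$\phi$-nonexpansive* [4] if $F(T)\neq\emptyset$ and, for some nonnegative sequences $\mu_n\to0$ and $\xi_n\to0$,
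$$\phi(z,T^nx)\le(1+\mu_n)\phi(z,x)+\xi_n,\quad\forall z\in F(T),\ x\in C,\ n\ge1. \tag{1.4}$$

For finitely many such mappings, taking maxima gives a common sequence $\{\xi_n\}$.

**Remark 1.1** The shrinking projection method is due to Takahashi, Takeuchi and Kubota [5]. Kimura and Takahashi [6] simplified its analysis by first identifying the limit as the projection onto the intersection of the shrinking sets. We borrow this idea. They worked in reflexive, strictly convex spaces with the Kadec-Klee property and a Fréchet differentiable norm. Liu, Chang and Zuo [7] treated equilibrium problems and asymptotically quasi-$\phi$-nonexpansive mappings in the same spaces.

**Remark 1.2** In [6], each mapping supplies its own half-space. In the algorithm of Wu and Sun [8], the mappings are first averaged in $E^*$, as in the block methods of [9, 10], and a resolvent is applied to the average. The main difficulty is to recover the individual mappings from that average. In [8] this is done with an inequality of Xu's type [11], which needs $E^*$ to be uniformly convex. The recent proofs for related schemes in [12, 13] also use a modulus of uniform convexity at this point.

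The aim of this paper is a simpler proof of [8, Theorem 2.1]. Instead of comparing the averaged points with one another, we compare each of them with the output of the resolvent. Averaging (1.2) then gives a single estimate, (2.3). It shows both that no solution is cut off and that each averaged point tends to the limit of the iterates.

We use three lemmas. They are known in substance, and we prove them so that only textbook functional analysis is assumed. The first is a form, for nested sets, of the convergence theorems for projections in [14, 15].

**Lemma 1.3** *Let $X$ be a reflexive, strictly convex Banach space with the Kadec-Klee property. Let $h(v)=\|v\|^2-2\langle v,g\rangle+c$, where $g\in X^*$ and $c\in\mathbb R$. Let $D_1\supset D_2\supset\cdots$ be closed convex subsets of $X$ with $D=\bigcap_nD_n\ne\emptyset$. Then $h$ has a unique minimizer $p$ on $D$. Moreover, $v_n\to p$ whenever $v_n\in D_n$ and $\limsup_nh(v_n)\le\inf_Dh$.*

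*Proof* Such sequences exist (take a minimizing sequence in $D$), and they are bounded because $h$ is coercive. So any subsequence has a further subsequence $v_{n_k}\rightharpoonup v$. The sets $D_n$ are nested and weakly closed, so $v\in D$. Weak lower semicontinuity gives
$$\inf_Dh\le h(v)\le\liminf_kh(v_{n_k})\le\limsup_kh(v_{n_k})\le\inf_Dh .$$
Thus $v$ is a minimizer. It is the only one, since $h$ is strictly convex; call it $p$. As $h(v_{n_k})\to h(p)$ and the linear term converges, $\|v_{n_k}\|\to\|p\|$. The Kadec-Klee property gives $v_{n_k}\to p$. The initial subsequence was arbitrary, so $v_n\to p$. □

The second lemma isolates an argument that recurs in Step 4 of the proof in [8].

**Lemma 1.4** *Assume* (H). *If $a_n\to p$ and $\phi(a_n,b_n)\to0$, then $Jb_n\to Jp$ and $b_n\to p$. In particular (take $b_n=a_n$), $J$ is continuous, and hence so is $\phi$.*

*Proof* By (1.1), $\{b_n\}$ is bounded. Therefore
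$$\phi(p,b_n)=\phi(a_n,b_n)+\|p\|^2-\|a_n\|^2+2\langle a_n-p,Jb_n\rangle\to0 .$$
The function $v\mapsto\|v\|^2-2\langle p,v\rangle+\|p\|^2$ on $E^*$ is nonnegative, vanishes at $Jp$, and equals $\phi(p,b_n)$ at $Jb_n$. Lemma 1.3 with $D_n=X=E^*$ gives $Jb_n\to Jp$. Consequently,
$$\phi(b_n,p)=2\langle b_n-p,Jb_n-Jp\rangle-\phi(p,b_n)\to0 .$$
Lemma 1.3 with $D_n=X=E$ and $h=\phi(\cdot,p)$ gives $b_n\to p$. □

Part (a) of the last lemma is Minty's argument [16]. Part (b) gives the solvability of the resolvent problem [17, 18], by a separation argument as in [19]. It serves only to show that the algorithm can be carried out.

**Lemma 1.5** *Assume* (H), *and let $f:C\times C\to\mathbb R$ satisfy* (A1)-(A4). *For $x\in E$ and $s\ge0$, put $h=\frac s2\phi(\cdot,x)$ and $G(y,u)=f(y,u)+h(u)-h(y)$.*

(a) *If $u\in C$ and $G(y,u)\le0$ for all $y\in C$, then*
$$f(u,y)+s\langle y-u,Ju-Jx\rangle\ge0,\quad\forall y\in C .$$

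(b) *If $s>0$, such a point $u$ exists.*

*Proof* (a) For $y\in C$ and $0<t<1$, let $y_t=u+t(y-u)$. By (A1), (A4) and $G(y_t,u)\le0$,
$$0\le tf(y_t,y)+(1-t)f(y_t,u)\le tf(y_t,y)+(1-t)\bigl(h(y_t)-h(u)\bigr).$$
Divide by $t$ and let $t\downarrow0$, using (A3) and $h'(u)=s(Ju-Jx)$.

(b) Each set $K_y=\{u\in C:G(y,u)\le0\}$ is closed and convex. It is bounded, because $h$ grows quadratically and the convex lower semicontinuous function $f(y,\cdot)$ has a continuous affine minorant. So $K_y$ is weakly compact, and it suffices to show that any finitely many sets $K_{y_1},\dots,K_{y_m}$ intersect.

Let $P$ be the convex hull of $y_1,\dots,y_m$. By (A4) and the compactness of $P$, the set
$$S=\bigl\{(G(y_k,u))_{k=1}^m:u\in P\bigr\}+[0,\infty)^m$$
is closed and convex. If the $K_{y_k}$ do not intersect, then $0\notin S$, so some $\lambda\in\mathbb R^m$ satisfies $\lambda\cdot\sigma>0$ for all $\sigma\in S$. Since $S+[0,\infty)^m=S$, all $\lambda_k\ge0$, and we may assume $\sum_k\lambda_k=1$. For $u=\sum_l\lambda_ly_l$, conditions (A4) and (A2) give
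$$0<\sum_k\lambda_kG(y_k,u)\le\sum_{k,l}\lambda_k\lambda_lG(y_k,y_l)\le0,$$
a contradiction. □

## 2 Main results

**Theorem 2.1** *Let $E$ satisfy* (H), *let $C\subset E$ be nonempty, closed and convex, and let $\Delta$ be a nonempty index set. For $j\in\Delta$, let $F_j:C\times C\to\mathbb R$ satisfy* (A1)-(A4), *let $A_j:C\to E^*$ be continuous and monotone, let $\varphi_j:C\to\mathbb R$ be convex and lower semicontinuous, and define $f_j$ by* (1.3). *Let $T_0$ be the identity. For $1\le i\le N$, let $T_i:C\to C$ be closed, asymptotically regular on $C$, and generalized asymptotically quasi-$\phi$-nonexpansive with sequences $\{\mu_{n,i}\}$ and $\{\xi_n\}$. Suppose that*
$$\Psi=\bigcap_{i=1}^NF(T_i)\cap\bigcap_{j\in\Delta}GMEP(F_j,A_j,\varphi_j)$$
*is nonempty and bounded. Let $r_{n,j}\ge r>0$, and let $\alpha_{n,i}\in[0,1]$ satisfy*
$$\sum_{i=0}^N\alpha_{n,i}=1,\qquad\liminf_{n\to\infty}\alpha_{n,i}>0\quad(1\le i\le N).$$
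*Starting from any $x_0\in E$ and $C_1=C$, define for $n\ge1$*
$$\begin{cases}
x_n=\Pi_{C_n}x_0,\\
y_n=J^{-1}\bigl(\sum_{i=0}^N\alpha_{n,i}JT_i^nx_n\bigr),\\
u_{n,j}\in C\ \text{ with }\ f_j(u_{n,j},y)+\frac1{r_{n,j}}\langle y-u_{n,j},Ju_{n,j}-Jy_n\rangle\ge0,\quad\forall y\in C,\\
C_{n+1}=\{z\in C_n:\phi(z,u_{n,j})\le\phi(z,x_n)+\theta_n,\ \forall j\in\Delta\},
\end{cases}\tag{2.1}$$
*where $\theta_n=\sum_{i=1}^N\mu_{n,i}M_n+N\xi_n$ and $M_n=\sup_{z\in\Psi}\phi(z,x_n)$. Then the iteration is well defined, $\Psi$ is closed and convex, and $x_n\to\Pi_\Psi x_0$.*

*Proof* We proceed in four steps.

**Step 1.** *The iteration is well defined, and each $C_n$ is a closed convex set containing $\Psi$.*

Suppose that $C_n$ is closed and convex and contains $\Psi$, as is true for $n=1$. Then $x_n$ exists by Lemma 1.3, $M_n$ is finite by (1.1), and $u_{n,j}$ exists by Lemma 1.5 with $x=y_n$ and $s=1/r_{n,j}$. The term $\|z\|^2$ cancels from the inequalities defining $C_{n+1}$, which leaves continuous affine constraints on $z$. So $C_{n+1}$ is closed and convex.

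By (A2) and the definition of $u_{n,j}$,
$$f_j(y,u_{n,j})\le\frac1{r_{n,j}}\langle y-u_{n,j},Ju_{n,j}-Jy_n\rangle,\quad\forall y\in C. \tag{2.2}$$
Let $z\in\Psi$. Take $u=u_{n,j}$ and $w=T_i^nx_n$ in (1.2), and average with the weights $\alpha_{n,i}$:
$$\sum_{i=0}^N\alpha_{n,i}\phi(z,T_i^nx_n)=\phi(z,u_{n,j})+\sum_{i=0}^N\alpha_{n,i}\phi(u_{n,j},T_i^nx_n)+2\langle z-u_{n,j},Ju_{n,j}-Jy_n\rangle .$$
The left side is at most $\phi(z,x_n)+\theta_n$ by (1.4). The last term is nonnegative by (2.2), because $f_j(z,u_{n,j})\ge0$. Hence
$$\phi(z,u_{n,j})+\sum_{i=0}^N\alpha_{n,i}\phi(u_{n,j},T_i^nx_n)\le\phi(z,x_n)+\theta_n,\quad\forall z\in\Psi,\ j\in\Delta. \tag{2.3}$$
Dropping the nonnegative sum shows that $\Psi\subset C_{n+1}$.

**Step 2.** *Let $D=\bigcap_nC_n\supset\Psi$ and $p=\Pi_Dx_0$. Then $x_n\to p$, and $u_{n,j}\to p$ for each $j\in\Delta$.*

Since $D\subset C_n$, we have $\phi(x_n,x_0)\le\phi(p,x_0)$, and Lemma 1.3 gives $x_n\to p$. By (1.1), $\{M_n\}$ is bounded, so $\theta_n\to0$. Since $p\in C_{n+1}$ and $\phi$ is continuous,
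$$\phi(p,u_{n,j})\le\phi(p,x_n)+\theta_n\to0 .$$
Lemma 1.4 gives $u_{n,j}\to p$.

**Step 3.** *The point $p$ belongs to $\Psi$.*

Fix $z\in\Psi$ and $j\in\Delta$. Both $\phi(z,u_{n,j})$ and $\phi(z,x_n)$ tend to $\phi(z,p)$, so the sum in (2.3) tends to $0$. For $1\le i\le N$, the condition $\liminf_n\alpha_{n,i}>0$ then gives $\phi(u_{n,j},T_i^nx_n)\to0$. By Lemma 1.4,
$$T_i^nx_n\to p. \tag{2.4}$$
Asymptotic regularity on the bounded set $\{x_n:n\ge1\}$ yields $T_i(T_i^nx_n)\to p$. As $T_i$ is closed, $T_ip=p$.

By Step 2, (2.4) also holds for $i=0$. The continuity of $J$ therefore gives $Jy_n=\sum_{i=0}^N\alpha_{n,i}JT_i^nx_n\to Jp$ and $Ju_{n,j}\to Jp$. By (A4) and (2.2), for every $y\in C$,
$$f_j(y,p)\le\liminf_{n\to\infty}f_j(y,u_{n,j})\le\lim_{n\to\infty}\frac1r\|y-u_{n,j}\|\,\|Ju_{n,j}-Jy_n\|=0 .$$
Lemma 1.5(a) with $s=0$ shows that $p\in GMEP(F_j,A_j,\varphi_j)$. Since $j$ was arbitrary, $p\in\Psi$.

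**Step 4.** *The set $\Psi$ is closed and convex, and $p=\Pi_\Psi x_0$.*

Steps 1-3 hold for every starting point. If $x_0$ lies in the closed convex hull of $\Psi$, then it lies in the corresponding set $D$, so $x_0=\Pi_Dx_0\in\Psi$. Thus $\Psi$ is closed and convex. For arbitrary $x_0$, the point $p$ belongs to $\Psi$ and minimizes $\phi(\cdot,x_0)$ on $D\supset\Psi$. Hence $p=\Pi_\Psi x_0$. □

**Remark 2.2** The proof in [8] quotes five lemmas. Four of them are not needed here: the uniform convexity inequality [8, Lemma 1.4], the two projection inequalities [8, Lemmas 1.5 and 1.6], and the closedness and convexity of $F(T_i)$ [8, Lemma 1.7]. Of the fifth, on resolvents, we retain solvability, proved in Lemma 1.5 above. Estimate (2.3) is an averaged form of the usual resolvent inequality [18]. It replaces both long chains of inequalities in [8], and also the separate argument there for the convergence of $\{y_n\}$.

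**Remark 2.3** Condition (H) does not imply uniform smoothness. Let $E$ be the $\ell^2$-sum of the planes $(\mathbb R^2,\|\cdot\|_k)$, $k=2,3,\dots$. Both $E$ and $E^*$ are $\ell^2$-sums of finite-dimensional strictly convex spaces, so they are reflexive and strictly convex. They have the Kadec-Klee property, since weak convergence gives norm convergence in each summand, and convergence of the norms then controls the tails. In the dual of the $k$th plane, the two coordinate unit vectors are at distance at least $1$, while their midpoint has norm $2^{-1/k}\to1$. So $E^*$ is not uniformly convex, and $E$ is not uniformly smooth.

The theorem of Wu and Sun is the following special case.

**Corollary 2.4** ([8, Theorem 2.1]) *Let $E$ be uniformly smooth and strictly convex, with the Kadec-Klee property. Let $C$, $\Delta$, $F_j$, $A_j$, $\varphi_j$, $T_i$ and $r_{n,j}$ be as in Theorem 2.1, with $\Psi$ nonempty and bounded. Let $\alpha_{n,i}\in(0,1)$ satisfy $\sum_{i=0}^N\alpha_{n,i}=1$ and $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ for $1\le i\le N$. Then, for every $x_0\in E$, the sequence $\{x_n\}$ given by* (2.1) *converges strongly to $\Pi_\Psi x_0$.*

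*Proof* Uniform smoothness of $E$ makes $E^*$ uniformly convex. Hence $E^*$ is reflexive and strictly convex and has the Kadec-Klee property, and (H) holds. Also $\alpha_{n,i}\ge\alpha_{n,0}\alpha_{n,i}$, so Theorem 2.1 applies. □

**Remark 2.5** Scheme (2.1) is exactly the algorithm of [8], with the intersection $\bigcap_{j\in\Delta}C_{n+1,j}$ written as one set. Theorem 2.1 needs no positive lower bound on the weight of the identity, so $\alpha_{n,0}=0$ is allowed.

## References

1. Cioranescu, I: Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems. Kluwer, Dordrecht (1990)
2. Chen, G, Teboulle, M: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. **3**, 538-543 (1993)
3. Alber, YI: Metric and generalized projection operators in Banach spaces: properties and applications. In: Kartsatos, AG (ed.) Theory and Applications of Nonlinear Operators of Accretive and Monotone Type. Dekker, New York (1996)
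4. Qin, X, Agarwal, RP, Cho, SY, Kang, SM: Convergence of algorithms for fixed points of generalized asymptotically quasi-$\phi$-nonexpansive mappings with applications. Fixed Point Theory Appl. **2012**, Article ID 58 (2012)
5. Takahashi, W, Takeuchi, Y, Kubota, R: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276-286 (2008)
6. Kimura, Y, Takahashi, W: On a hybrid method for a family of relatively quasi-nonexpansive mappings in a Banach space. J. Math. Anal. Appl. **357**, 356-363 (2009)
7. Liu, M, Chang, SS, Zuo, P: On a hybrid method for generalized mixed equilibrium problem and fixed point problem of a family of quasi-$\phi$-asymptotically nonexpansive mappings in Banach spaces. Fixed Point Theory Appl. **2010**, Article ID 157278 (2010)
8. Wu, C, Sun, L: A monotone projection algorithm for fixed points of nonlinear operators. Fixed Point Theory Appl. **2013**, Article ID 318 (2013)
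9. Kohsaka, F, Takahashi, W: Block iterative methods for a finite family of relatively nonexpansive mappings in Banach spaces. Fixed Point Theory Appl. **2007**, Article ID 21972 (2007)
10. Chang, SS, Kim, JK, Wang, XR: Modified block iterative algorithm for solving convex feasibility problems in Banach spaces. J. Inequal. Appl. **2010**, Article ID 869684 (2010)
11. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127-1138 (1991)
12. Uba, MO: A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints. arXiv:2606.00575 (2026)
13. Uba, MO: Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints. arXiv:2608.04427 (2026)
14. Tsukada, M: Convergence of best approximations in a smooth Banach space. J. Approx. Theory **40**, 301-309 (1984)
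15. Ibaraki, T, Kimura, Y, Takahashi, W: Convergence theorems for generalized projections and maximal monotone operators in Banach spaces. Abstr. Appl. Anal. **2003**, 621-629 (2003)
16. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
17. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
18. Takahashi, W, Zembayashi, K: Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces. Nonlinear Anal. **70**, 45-57 (2009)
19. Fan, K, Glicksberg, I, Hoffman, AJ: Systems of inequalities involving convex functions. Proc. Am. Math. Soc. **8**, 617-622 (1957)
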